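# Independence from Both Ends in Social Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independence from the worst set (IWS) and independence from the best set (IBS) were introduced to express opposite attitudes toward a ranking of coalitions. We ask what they imply together. Consider a neutral, weakly coalitionally anonymous and weakly monotone social ranking solution on $n\ge3$ individuals that satisfies both. We prove that it meets a minimal discrimination condition on two-class rankings if and only if it refines one of $2^n-4$ quantile solutions. These compare individuals by the $t$-th best coalition that contains them, or by the $t$-th best coalition that omits them. We also determine how often a neutral solution satisfying IWS and IBS can separate two given individuals on a uniformly random two-class ranking. The maximum probability is $1/2$, and we identify the cases of equality. It is $1/3+o(1)$ under weak coalitional anonymity and weak monotonicity, and $(8+o(1))\,2^{-2^{n-1}}$ under the weak intersection very important player axiom.

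**Keywords:** Social ranking solution; Independence axioms; Quantile; Intersection initial segment

## 1. Introduction

A social ranking solution (SRS) turns a ranking of coalitions into a ranking of individuals [9]. The input is often coarse, and one would like the conclusions drawn from it to survive more precise information. *Independence from the worst set* (IWS) requires a strict social preference to survive when ties among the worst coalitions are resolved. *Independence from the best set* (IBS) requires the same for the best coalitions. Bernardi, Lucchetti and Moretti [4] used the first to characterize the lexicographic excellence solution (lex-cel), and the second to characterize its dual.

Suzuki, Aleandri and Moretti [12] compare seven SRSs through their independence properties. Only two of them satisfy both IWS and IBS: the rule that ties everybody and the *intersection initial segment* rule (IIS) of [14]. The characterization of IIS also uses the *weak intersection very important player* axiom (WIVIP) and a third independence axiom, so it does not tell us what IWS and IBS themselves allow. Table 1 lists the closest results.

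**Table 1.** IWS and IBS in the literature

| Solution | Independence axioms in the characterization |
|---|---|
| Lex-cel [1, 2, 4] | IWS |
| Dual lex-cel [4] | IBS |
| Lex-cel [12] | IWS, strong slide independence |
| IIS [14] | IWS, IBS, independence of non-unanimous improvements |

Our main result is that the two axioms lead to quantiles. Assume neutrality (NT), weak coalitional anonymity (WCA) and weak monotonicity (WM). Suppose that, on a single two-class ranking, the SRS separates two individuals neither of whom has an extreme record. We call this *minimal discrimination* (MD). Then one fixed quantile dictates strict preferences on every ranking (Theorem 1). IIS is an endpoint of the quantile family, and it fails MD. We then determine how many ties IWS and IBS force (Theorem 2). Table 2 summarizes the results.

**Table 2.** Results for SRSs satisfying NT, IWS and IBS, with $n\ge3$

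| Further axioms | Conclusion |
|---|---|
| WCA, WM, MD | refines exactly one of $2^n-4$ quantile solutions |
| none | separates a pair on at most $1/2$ of the two-class rankings |
| WCA, WM | the best possible proportion is $1/3+o(1)$ |
| WIVIP | the best possible proportion is $(8+o(1))2^{-2^{n-1}}$ |

These bounds concern two classes only. When coalitions receive uniformly random grades on a fixed scale of three or more levels, a refinement of the median satisfies all the axioms of Theorem 1 and separates a pair with probability tending to one (Proposition 2).

**Remark 1.** Theorem 1 resembles the positional dictatorship theorems of Gevers [6] and Roberts [10], which concern orderings of utility vectors under ordinal level comparability and a Pareto condition. Here no Pareto condition is assumed, and the comparison of two individuals may depend on coalitions containing neither. Ranking by median grades is the basis of majority judgment [3], and our tie-breaking ratio is adapted from Fabre's central judgment [5]. The upper bound $1/2$ is an application of Seymour's inequality [11]. Our contribution to that bound is the reduction and the description of the extremal SRSs.

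Section 2 introduces the axioms and solutions, Section 3 contains the theorems and their proofs, and Section 4 lists open questions.

## 2. Model

We use the model of [12]. Let $X=\{1,\dots,n\}$ with $n\ge3$, let $\mathfrak X=2^X$, and put
$$N:=2^{n-1},\qquad M:=2^{n-2},\qquad [k]:=\{1,\dots,k\}.$$
An *SRS* $R$ assigns to each weak order $\succsim$ on $\mathfrak X$ a weak order $R_\succsim$ on $X$, with strict part $P_\succsim$ and indifference $I_\succsim$. We say that $R$ *refines* $R'$ if, at every $\succsim$, each strict preference of $R'$ is a strict preference of $R$.

We write $\succsim:\Sigma_1\succ\dots\succ\Sigma_l$ to list the equivalence classes, and we call the families $\Sigma_1\cup\dots\cup\Sigma_k$ the *cuts* of $\succsim$. A family $\Sigma\subseteq\mathfrak X$ defines the *dichotomy* $\Sigma\succ\mathfrak X\setminus\Sigma$, read as total indifference when $\Sigma$ is $\emptyset$ or $\mathfrak X$. The social relations at this dichotomy are $R_\Sigma,P_\Sigma,I_\Sigma$. Let $\Sigma[x]=\{S\in\Sigma\mid x\in S\}$. When $x$ and $y$ are compared, a coalition is *$x$-only* if it contains $x$ but not $y$.

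**Definition 1.** $R$ satisfies *IWS* (respectively *IBS*) if $xP_\succsim y$ implies $xP_{\succsim'}y$ whenever $\succsim$ has at least two classes and $\succsim'$ arises by splitting its worst (respectively best) class into consecutive classes.

We next state the complementary axioms. To *raise* a coalition $S$ is to pass from $\succsim$ to an order $\succsim'$ that agrees with $\succsim$ on $\mathfrak X\setminus\{S\}$ and satisfies $S\succsim T\Rightarrow S\succsim'T$ and $S\succ T\Rightarrow S\succ'T$ for all $T$. *Lowering* is the reverse change.

**Definition 2.** $R$ satisfies

- *NT* if permuting the individuals in $\succsim$ permutes $R_\succsim$ in the same way;
- *WCA* if the comparison of $x$ and $y$ is unchanged when the coalitions are permuted by a bijection $\pi$ of $\mathfrak X$ with $\pi(S)\cap\{x,y\}=S\cap\{x,y\}$ for all $S$;
- *WM* if $xP_\succsim y$ is preserved when an $x$-only coalition is raised or a $y$-only coalition is lowered;
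- *WIVIP* if $xP_\Sigma y$ whenever $\Sigma\neq\emptyset$, $x\in\bigcap\Sigma$ and $y\notin\bigcap\Sigma$.

For WCA see [2, 13], and for WIVIP see [14]. Lex-cel and IIS satisfy all four axioms.

The *position* of $x$ in a family $\Sigma$ is $(a,\bar a)=(|\Sigma[x]|,\,|\Sigma|-|\Sigma[x]|)$, and $a$ is the *count* of $x$. A position is *moderate* if
$$0<a<N,\qquad 0<\bar a<N,\qquad |a-\bar a|\le M.$$
Thus each class of the dichotomy has coalitions with and without $x$, and the statements "$x\in S$" and "$S\in\Sigma$" agree for between one quarter and three quarters of all $S$.

**Definition 3.** $R$ satisfies *MD* if $xP_\Sigma y$ for at least one family $\Sigma$ and one pair $x,y$ whose positions in $\Sigma$ are both moderate.

MD asks for one strict comparison. An SRS that violates it ties any given pair on all but a doubly exponentially small proportion of the dichotomies (see (3) below).

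For $t\in[N]$, let $\kappa_t(x)$ be the index of the class holding the $t$-th best coalition that contains $x$. Define $\bar\kappa_t(x)$ in the same way from the coalitions that omit $x$. Let $A$ and $B$ be the families of coalitions strictly above and strictly below the class $\Sigma_{\kappa_t(x)}$, and put
$$\rho_t(x):=\frac{|A[x]|}{|A[x]|+|B[x]|}.$$
If the denominator vanishes, use $|A|/(|A|+|B|)$ instead. If $l=1$, put $\rho_t(x)=1/2$.

**Definition 4.** For $t\in[N]$, the *quantile solutions* $Q^t$ and $\bar Q^t$ are given by
$$xQ^t_\succsim y\iff\kappa_t(x)\le\kappa_t(y),\qquad x\bar Q^t_\succsim y\iff\bar\kappa_t(x)\ge\bar\kappa_t(y).$$
The *central solution* $C^t$ breaks the ties of $Q^t$ in favor of larger $\rho_t$.

IIS is exactly $\bar Q^1$. We call $Q^M$ the *median solution*. Observe that
$$Q^t\text{ ranks }x\text{ strictly above }y\iff\text{some cut }\Sigma\text{ has }|\Sigma[x]|\ge t>|\Sigma[y]|.\tag{1}$$

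**Example 1.** Let $n=3$ and
$$\succsim:\ \{\{1\},\{2\},\{1,3\}\}\succ\{\{1,2\},\{2,3\}\}\succ\{\emptyset,\{3\},\{1,2,3\}\}.$$
IIS ties everybody. Since $\kappa_2=(1,2,2)$, the solution $Q^2$ gives $1\,P\,2\,I\,3$. Since $\rho_2(2)=1/2$ and $\rho_2(3)=1/3$, the solution $C^2$ gives $1\,P\,2\,P\,3$.

The two kinds of quantile are exchanged by a symmetry. Define $S\succsim^cT\iff X\setminus S\succsim X\setminus T$, and define the *complement* $R^c$ of $R$ by $xR^c_\succsim y\iff yR_{\succsim^c}x$. This involution preserves each of NT, WCA, WM, IWS, IBS and MD, and $(Q^t)^c=\bar Q^t$.

**Proposition 1.** *For every $t\in[N]$, the solutions $Q^t$, $\bar Q^t$ and $C^t$ satisfy NT, WCA, WM, IWS and IBS.*

*Proof.* By complementation it suffices to treat $Q^t$ and $C^t$. NT and WCA are immediate.

Splitting a class destroys no cut, so by (1) it preserves the strict preferences of $Q^t$. If $\kappa_t(x)=\kappa_t(y)=k$ and $\rho_t(x)\ne\rho_t(y)$, then $1<k<l$. Splitting the best or worst class then leaves $\Sigma_k$, $A$ and $B$ unchanged. This gives IWS and IBS.

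For WM, represent the rankings before and after the change by numerical grades that differ at one coalition $S$. Suppose that $xPy$ and that an $x$-only coalition $S$ is raised. The $t$-th best grade of $x$ does not fall and that of $y$ is unchanged. This settles $Q^t$, and it settles $C^t$ unless the two grades are equal both before and after the change.

In the remaining case, $A$ and $B$ can change only by $S$ entering $A$ or leaving $B$. Before the change, let $\alpha=|A[x]|$ and $\beta=|B[x]|$, and note that $\rho_t(x)>\rho_t(y)$.

- Suppose $y$ belongs to a member of $A\cup B$. Then $\rho_t(y)$ is unchanged. If $\alpha+\beta>0$, then $\alpha>0$ and $\rho_t(x)$ does not fall. If $\alpha+\beta=0$, then $\rho_t(x)$ is unchanged or becomes $1$.
- Otherwise, $\rho_t(x)>\rho_t(y)$ is equivalent to $\alpha(|B|-\beta)>\beta(|A|-\alpha)$. Both brackets are unchanged, $\alpha$ does not fall and $\beta$ does not rise, so the inequality persists.

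Lowering a $y$-only coalition reduces to this case by reversing the ranking, which replaces $t$ by $N+1-t$ and $\rho$ by $1-\rho$. ∎

## 3. Results

### 3.1. Main theorem

**Theorem 1.** *Let $n\ge3$ and let $R$ satisfy NT, WCA, WM, IWS and IBS. Then $R$ satisfies MD if and only if it refines one of*
$$Q^2,\dots,Q^{N-1},\quad\bar Q^2,\dots,\bar Q^{N-1}.\tag{2}$$
*In that case it refines exactly one of them. Moreover, if $xP_\Sigma y$ at a dichotomy where this quantile solution ties $x$ and $y$, then $\Sigma$ contains every $x$-only coalition or no $y$-only coalition.*

The proof needs four lemmas. IWS and IBS enter only through the first.

**Lemma 1.** *Let $R$ satisfy NT, IWS and IBS.*

*(a) If $\Sigma$ is a cut of $\succsim$ and $xP_\Sigma y$, then $xP_\succsim y$.*

*(b) If $\Sigma\subseteq\Sigma'$, then $xP_\Sigma y$ and $yP_{\Sigma'}x$ cannot both hold.*

*Proof.* By NT, everybody is tied under total indifference. So in (a) the dichotomy has two classes, and we reach $\succsim$ by splitting its worst class and then its best class. For (b), apply (a) to a ranking that has both families as cuts. ∎

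**Remark 2.** WM cannot be replaced by the demand that raising an $x$-only coalition strictly must break a tie in favor of $x$. With NT, this would give $xP_\Sigma y$ for $\Sigma=\{\{x\}\}$ and $yP_{\Sigma'}x$ for $\Sigma'=\{\{x\},\{y\},\{y,z\}\}$, contrary to Lemma 1(b).

For the rest of this subsection, $R$ satisfies NT, WCA, WM, IWS and IBS.

The *table* of $(x,y)$ in $\Sigma$ is $(p,q,r,o)$, where the entries count the members of $\Sigma$ containing both, $x$ only, $y$ only and neither. Every element of $\{0,\dots,M\}^4$ occurs. The positions of $x$ and $y$ are $(p+q,\,r+o)$ and $(p+r,\,q+o)$. The *mirror* of the table is $(p,r,q,o)$.

By NT and WCA, the table determines the comparison. Call it *winning* if it gives $xP_\Sigma y$. We have three facts.

- **(W1)** A winning table remains winning if $q$ is increased or $r$ is decreased. This is WM.
- **(W2)** A winning table has $q>r$. Otherwise (W1) would yield a winning table equal to its mirror. Hence a strict winner has the larger count, and equal counts are tied.
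- **(W3)** No winning table is componentwise comparable with the mirror of a winning table. This follows from Lemma 1(b), since comparable tables are realized by nested families.

We shall compare individuals with a third one whose count is average. For families of size $s$, put $c^-=\lfloor s/2\rfloor$ and $c^+=\lceil s/2\rceil$. A *rounding* of a number is its floor or its ceiling.

**Lemma 2.** *Fix a table for $(x,y)$ in which $x$ has position $(a,\bar a)$, and let $z\neq x,y$.*

*(a) For any roundings $i$ of $a/2$ and $j$ of $\bar a/2$, some family realizes the given table and gives $(x,z)$ the table*
$$H(i,j):=(i,\ a-i,\ j,\ \bar a-j).$$
*In particular, the count $i+j$ of $z$ can be chosen to be $c^-$ or $c^+$.*

*(b) If $y$ has count $c\in\{c^-,c^+\}$, the comparison of $x$ and $y$ depends only on $(a,\bar a)$ and $c$.*

*Proof.* (a) Each of the four types of coalition comprises $M/2$ coalitions with $z$ and $M/2$ without. We can therefore let $z$ belong to $p/2$, $q/2$, $r/2$ and $o/2$ members of the respective types, each rounded as we wish. The first two roundings can be made to sum to $i$, and the last two to $j$.

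(b) Choose $i,j$ with $i+j=c$, depending only on $(a,\bar a)$ and $c$. In the family given by (a), $y$ and $z$ are tied by (W2). So $x$ compares with $y$ as it does with $z$, and this is determined by $H(i,j)$. ∎

We refer to (a) as *inserting* $z$. Insertion changes neither the positions of $x$ and $y$ nor their comparison.

Call a position *high* if an individual in it is strictly above an individual of count $c^-$. Call it *low* if an individual in it is strictly below an individual of count $c^+$. These notions are well defined by (b). By (W2), high positions have $a>\bar a$ and low positions have $a<\bar a$.

Call $t\in[N]$ a *pivot* if count $t$ beats count $t-1$ in families of size $2t-1$. Equivalently, $(t,t-1)$ is high, or $(t-1,t)$ is low.

The position $(a,\bar a)$ is high for $R^c$ exactly when $(\bar a,a)$ is low for $R$. Thus $R$ and $R^c$ have the same pivots, and each statement about high positions has a *dual* about low positions.

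**Lemma 3.**

*(a) If $x$ is high and $y$ is not, or if $y$ is low and $x$ is not, then $xP_\Sigma y$.*

*(b) If $xP_\Sigma y$, then $x$ is high or $y$ is low.*

*(c) Let $(a,\bar a)$ be high, with $a<N$ and $\bar a>0$. If $a+\bar a\neq2t-1$ for every pivot $t$, then $(a+1,\bar a)$ and $(a,\bar a-1)$ are high.*

*Proof.* (a) In the first case insert $z$ with count $c^-$, which gives $xPzRy$. In the second insert $z$ with count $c^+$, which gives $xRzPy$.

(b) Suppose $x$ is not high. Inserting $z$ with count $c^-$ gives $zRxPy$. Now start from the table of $(z,y)$ and insert a third individual $z'$ with count $c^+$. By (W2), $z'RzPy$, so $y$ is low.

(c) Let $s=a+\bar a$. By the assumption on pivots and (W2), the counts $c^-$ and $c^+$ are tied at size $s$. An individual at $(a,\bar a)$ beats count $c^-$, so by insertion it also beats count $c^+$. Hence $H(i,j)$ is winning whenever $i+j=c^+$.

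We may choose such $i,j$ with $i=\lceil a/2\rceil$. Then $a-i<M$, and we increase the second entry by one. In the resulting winning table, position $(a+1,\bar a)$ beats count $c^+=\lfloor(s+1)/2\rfloor$.

We may instead choose $j=\lceil\bar a/2\rceil\ge1$ and decrease the third entry by one. Then position $(a,\bar a-1)$ beats count $c^+-1=\lfloor(s-1)/2\rfloor$. ∎

A *cell* is a pair $(t,u)\in[N]^2$ with $|t-u|\le M$. Its tables are those that put $x$ at $(t,u-1)$ and $y$ at $(t-1,u)$, namely
$$T_j(t,u):=(t-1-j,\ j+1,\ j,\ u-1-j)$$
for
$$\max\{0,\,t-1-M,\,u-1-M\}\le j\le\min\{t,u,M\}-1.$$
A cell is *decisive* if all its tables are winning. By Lemma 3(a), this holds if $(t,u-1)$ is high and $(t-1,u)$ is not. It also holds if $(t-1,u)$ is low and $(t,u-1)$ is not.

**Lemma 4.**

*(a) Two cells $(t,u)$ and $(t+d,u+d)$ with $d\ge1$ cannot both be decisive.*

*(b) There is at most one pivot.*

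*(c) If a moderate position $(a,\bar a)$ is high, there is a pivot $t$ with $\bar a<t\le a$. If it is low, there is a pivot $t$ with $a<t\le\bar a$.*

*Proof.* (a) Put $h=\max\{t,u\}$, $j=\max\{0,h-1-M\}$ and $j'=\max\{j+1,\,h+d-1-M\}$. Since $h+d\le N$ and $M\ge2$, we have $j<j'\le\min\{j+d,\,M-1\}$. So $j$ and $j'$ are admissible indices for the two cells, and $T_j(t,u)$ is componentwise at most the mirror of $T_{j'}(t+d,u+d)$. Now apply (W3).

(b) If $t$ is a pivot, the cell $(t,t)$ is decisive. Apply (a).

(c) Among the high positions $(b,\bar b)$ with $b\le a$ and $\bar b\ge\bar a$, choose one minimizing $b-\bar b$. Then $0<\bar b<b<N$ and $b-\bar b\le M$. Neither $(b-1,\bar b)$ nor $(b,\bar b+1)$ is high.

If Lemma 3(c) applied to $(b,\bar b)$, then $(b,\bar b-1)$ and $(b+1,\bar b)$ would be high. The cells $(b,\bar b)$ and $(b+1,\bar b+1)$ would both be decisive, contrary to (a). Hence $b+\bar b=2t-1$ for a pivot $t$, and $\bar a\le\bar b<t\le b\le a$. The second statement is the dual. ∎

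*Proof of Theorem 1.* For the 'if' part, suppose that $R$ refines $Q^t$ or $\bar Q^t$ with $2\le t\le N-1$. Both solutions rank position $(t,t-1)$ strictly above position $(t-1,t)$. These positions are moderate, so MD holds.

This also shows that $t$ is a pivot, so $t$ is unique. Further, refining $Q^t$ makes the cell $(t,t-1)$ decisive, and refining $\bar Q^t$ makes the cell $(t+1,t)$ decisive. By Lemma 4(a), $R$ cannot refine both. This proves the uniqueness claim.

For the 'only if' part, assume MD. By Lemma 3(b), some moderate position is high or low. By Lemma 4 there is a unique pivot $t$, and $2\le t\le N-1$.

*Step 1: the choice between $Q^t$ and $\bar Q^t$.* The cell $(t,t)$ is decisive. Take $T_j(t,t)$ with $j=\max\{0,t-1-M\}\le M-2$ and increase its second entry by one. By (W1) and Lemma 3(b),
$$\text{(A1) }(t+1,t-1)\text{ is high}\qquad\text{or}\qquad\text{(A2) }(t-1,t+1)\text{ is low}.$$
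Next take $T_j(t,t)$ with $j=\max\{1,t-1-M\}$ and decrease its third entry by one. In the same way,
$$\text{(B1) }(t,t-2)\text{ is high}\qquad\text{or}\qquad\text{(B2) }(t-2,t)\text{ is low}.$$
A position with equal coordinates is neither high nor low. So (A1), (A2), (B1) and (B2) make the cells $(t+1,t)$, $(t,t+1)$, $(t,t-1)$ and $(t-1,t)$ decisive, respectively.

Lemma 4(a) excludes (A1) together with (B1), and (A2) together with (B2). Complementation exchanges the two remaining combinations. Replacing $R$ by $R^c$ if necessary, we assume (A2) and (B1), and we show that $R$ refines $Q^t$.

*Step 2: every cell $(t,u)$ is decisive.* We already know this for $u=t$.

Let $u<t$. Starting from (B1) and applying Lemma 3(c) repeatedly, at sizes below $2t-1$, we find that $(t,u-1)$ is high. The position $(t-1,u)$ is moderate. It is not high, since otherwise Lemma 4(c) would give a pivot smaller than $t$. Hence the cell is decisive.

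Let $u>t$. Starting from (A2) and applying the dual of Lemma 3(c), at sizes above $2t-1$, we find that $(t-1,u)$ is low. The moderate position $(t,u-1)$ is not low, since otherwise there would be a pivot larger than $t$. Again the cell is decisive.

*Step 3: refinement.* Let $(p,q,r,o)$ satisfy $p+q\ge t>p+r$, and put $j=t-1-p$. Then $r\le j<q$, and $(p,j+1,j,o)$ is a table of the cell $(t,o+j+1)$. It is winning by Step 2, so $(p,q,r,o)$ is winning by (W1). By (1) and Lemma 1(a), $R$ refines $Q^t$.

*Step 4: other strict preferences on dichotomies.* Let $(p,q,r,o)$ be winning for $R$ and tied under $Q^t$. Then $p+q<t$ or $p+r\ge t$.

Suppose $p+q<t$ and $q<M$. With $p'=\max\{p,t-M\}$ we have $p'+q<t\le p'+M$. By Step 3, the componentwise larger table $(p',q,M,o)$ is the mirror of a winning table. This contradicts (W3).

Suppose $p+r\ge t$ and $r>0$. With $p'=\min\{p,t-1\}$ we have $p'<t\le p'+r$. The componentwise smaller table $(p',0,r,o)$ is the mirror of a winning table, which again contradicts (W3).

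Therefore $q=M$ or $r=0$. Complementation acts on tables by exchanging $p$ and $o$, so the same conclusion holds for refinements of $\bar Q^t$. ∎

**Corollary 1.** *Among the SRSs satisfying NT, WCA, WM, IWS, IBS and MD, those that refine no other are exactly the $2^n-4$ solutions in (2).*

*Proof.* The solutions in (2) satisfy the six axioms by Proposition 1 and Theorem 1. Every SRS with these axioms refines exactly one of them, and refinement is a partial order. ∎

### 3.2. The frequency of ties

Let $\mu$ be the uniform distribution on the $2^{2N}$ families $\Sigma\subseteq\mathfrak X$. For a neutral SRS, let $\delta(R)$ be the probability that $R_\Sigma$ does not tie $x$ and $y$. It is the same for all pairs $x\ne y$.

The *singleton solution* $R^1$ is given by $xR^1_\succsim y\iff\{x\}\succsim\{y\}$. The *inverse* of an SRS reverses all its outputs. Asymptotic statements refer to $n\to\infty$.

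**Theorem 2.** *Consider SRSs on $n\ge3$ individuals that satisfy NT, IWS and IBS.*

*(i) Each has $\delta(R)\le1/2$. Equality holds if and only if $R$ agrees on all dichotomies with $R^1$, with $(R^1)^c$, or with the inverse of one of these.*

*(ii) Among those that satisfy WCA and WM, the maximum of $\delta$ is $1/3+o(1)$. The median solution has $\delta(Q^M)\to1/3$.*

*(iii) Among those that satisfy WIVIP, the maximum of $\delta$ is $(8+o(1))2^{-N}$. For IIS, $\delta=(2+o(1))2^{-N}$.*

*Proof of (i).* Regard $\Sigma$ as a point of a discrete cube whose coordinates are the coalitions. The Harris–Kleitman inequality [7, 8] states that $\mu(U\cap V)\ge\mu(U)\mu(V)$ for increasing events $U,V$.

The inequality is strict if both events depend on a common coordinate. Indeed, let $u_0<u_1$ and $v_0<v_1$ be their probabilities conditional on that coordinate. Applying the inequality in each half of the cube gives
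$$\mu(U\cap V)\ge\tfrac12(u_0v_0+u_1v_1)=\mu(U)\mu(V)+\tfrac14(u_1-u_0)(v_1-v_0).$$

Let $W_{xy}=\{\Sigma\mid xP_\Sigma y\}$, and let $U$ and $V$ be the upward closures of $W_{xy}$ and $W_{yx}$. By NT, the transposition $\tau$ of $x$ and $y$ maps $U$ to $V$. By Lemma 1(b), $W_{xy}\subseteq U\setminus V$. As in Seymour's argument [11],
$$\delta(R)=2\mu(W_{xy})\le2\mu(U)(1-\mu(U))\le\tfrac12.$$
The four solutions named attain this bound.

Suppose that equality holds. Then $\mu(U)=1/2$, $W_{xy}=U\setminus V$ and $W_{yx}=V\setminus U$. Moreover, the set $J$ of coalitions on which $U$ depends is disjoint from $\tau J$. In particular, every member of $J$ contains exactly one of $x$ and $y$.

Fix a third individual $z$ and let $Z=\{x,y,z\}$. For $v\in Z$, let $\mathcal B_v$ consist of the coalitions $\{v\}\cup T$ and $(Z\setminus\{v\})\cup T$ with $T\subseteq X\setminus Z$. Label these $(0,T)$ and $(1,T)$. The three blocks $\mathcal B_v$ are disjoint, and permutations of $Z$ permute them while preserving labels.

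We have $J\subseteq\mathcal B_x\cup\mathcal B_y$. Let $L_1$ and $L_2$ be the label sets of $J\cap\mathcal B_x$ and $J\cap\mathcal B_y$. They are disjoint because $J\cap\tau J=\emptyset$. Let $\alpha_v$ and $\beta_v$ record which members of $\mathcal B_v$ with labels in $L_1$ and $L_2$, respectively, lie in $\Sigma$. These six vectors can be prescribed independently.

Write the indicator of $U$ as $G(\alpha_x,\beta_y)$. By NT, for distinct $v,w\in Z$ the number
$$f(v,w)=G(\alpha_v,\beta_w)-G(\alpha_w,\beta_v)$$
is $1$, $0$ or $-1$ according as $v$ is above, tied with or below $w$.

Suppose $G$ depends on both arguments. Choose $\alpha$ with $G(\alpha,\cdot)$ nonconstant and $\beta$ with $G(\cdot,\beta)$ nonconstant. There are then $\alpha',\beta'$ with
$$G(\alpha',\beta)=G(\alpha,\beta')\ne G(\alpha,\beta).$$
Assign $(\alpha,\beta)$ to $x$, $(\alpha',\beta')$ to $y$, and $(\alpha',\beta)$ to $z$. Then $f(x,y)=0$, so transitivity requires $f(x,z)=f(y,z)$. But if $G(\alpha',\beta)=0$, then $f(x,z)=1$ and $f(y,z)\le0$. If $G(\alpha',\beta)=1$, then $f(x,z)=-1$ and $f(y,z)\ge0$. Both cases are contradictory.

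Hence $J\subseteq\mathcal B_x$ or $J\subseteq\mathcal B_y$. Passing to the inverse of $R$ if necessary, assume the former. Every member of $J$ then separates $x$ from both $y$ and $z$. By NT, $J$ is invariant under permutations fixing $x$ and $y$, so its members separate $x$ from every other individual. Thus $J\subseteq\{\{x\},X\setminus\{x\}\}$.

An increasing event of probability $1/2$ on two coordinates is the event that a particular one of them equals $1$. So $U$ is the event $\{x\}\in\Sigma$ or the event $X\setminus\{x\}\in\Sigma$. By NT, these give $R^1$ and the inverse of $(R^1)^c$ on all dichotomies.

*Proof of (ii).* Under $\mu$, the coordinates of an individual's position are independent $\mathrm{Bin}(N,\frac12)$ variables. If $R$ violates MD, Hoeffding's inequality gives
$$\delta(R)\le2\,\mu(\text{the position of }x\text{ is not moderate})\le8\cdot2^{-N}+4e^{-N/4}.\tag{3}$$
If $R$ satisfies MD, Theorem 1 and the identity $\delta(\bar Q^t)=\delta(Q^t)$ give $\delta(R)\le\delta(Q^t)+4\cdot2^{-M}$ for some $t$.

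It remains to estimate $\delta(Q^t)$. The counts of $x$ and $y$ are $p+q$ and $p+r$, with $p,q,r$ independent $\mathrm{Bin}(M,\frac12)$ variables. After standardization they converge to a standard normal pair $(\xi,\eta)$ with correlation $1/2$. The distribution functions converge uniformly, because the limit is continuous. Put $h=(t-M)/\sqrt{M/2}$. Uniformly in $t$,
$$\delta(Q^t)=\Pr(h\text{ lies between }\xi\text{ and }\eta)+o(1)=\Pr(|E-h|\le|D|)+o(1),$$
where $E=(\xi+\eta)/2$ and $D=(\xi-\eta)/2$ are independent centered normal variables with variances $3/4$ and $1/4$.

Conditioning on $D$ shows that the last probability is largest at $h=0$, that is, at $t=M$. Its value there is $\frac2\pi\arctan\frac1{\sqrt3}=\frac13$.

*Proof of (iii).* If $vP_\Sigma w$, then no $S\in\Sigma$ contains $w$ without $v$. Otherwise WIVIP would give $wP_{\{S\}}v$, contrary to Lemma 1(b).

Let $xP_\Sigma y$, and let $Y$ be the set of individuals strictly above $y$. Each member of $Y$ is strictly above each nonmember, so every $S\in\Sigma$ satisfies $S\subseteq Y$ or $S\supseteq Y$. There are $2^{|Y|}+2^{n-|Y|}-1$ such coalitions. This number is $N+1$ for $Y=\{x\}$ and for $Y=X\setminus\{y\}$. It is at most $M+3$ for each of the fewer than $M$ other choices of $Y$. Consequently
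$$|W_{xy}|\le2^{N+2}+M2^{M+3},\qquad\delta(R)\le(8+o(1))2^{-N}.$$

For the lower bound, let $\Sigma^\circ=\Sigma\setminus\{\emptyset,X\}$. Give an individual one point for belonging to every member of $\Sigma^\circ$, and one point for belonging to some member. At a general ranking, order the individuals by their total points over all cuts. This SRS satisfies NT and WIVIP.

If $x$ has more points than $y$ at $\Sigma$, then $\Sigma$ has an $x$-only member and no $y$-only member. Nested families therefore never order a pair in opposite ways. So $x$ is strictly above $y$ exactly when some cut gives $x$ more points, and IWS and IBS follow.

There are $2^{N+1}$ families for which $x$ belongs to every member of $\Sigma^\circ$, and $2^{N+1}$ for which $y$ belongs to none. Only $O(2^M)$ families have both properties, or have one of them without giving $xP_\Sigma y$. Hence $\delta\ge(8-o(1))2^{-N}$.

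Finally, IIS has $|W_{xy}|=2^N-2^M$. ∎

Thus IIS is asymptotically within a factor of four of the most discriminating neutral SRS that satisfies IWS, IBS and WIVIP. Removing WIVIP allows a constant proportion of strict comparisons. With a third grade, the proportion can tend to one.

**Proposition 2.** *Fix $l\ge3$ and rank the coalitions by independent uniform grades in $[l]$. The solution $C^M$, which satisfies NT, WCA, WM, IWS, IBS and MD, ties a given pair with probability tending to $0$ as $n\to\infty$.*

*Proof.* The axioms follow from Proposition 1 and Theorem 1. Let grade $1$ be the best. By the law of large numbers, with probability tending to one the $M$-th best coalition containing $x$ has a grade $k$ with $1<k<l$.

Fix such a $k$, and let $A$ and $B$ be the families graded better and worse than $k$. With probability tending to one, $A\cup B$ has a member containing $y$ and at least $M/2$ members that are $x$-only. Condition on such a family $A\cup B$ and on the grades of all coalitions containing $y$.

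A tie at grade $k$ now requires $|A[x]|$ to take one prescribed value. But $|A[x]|$ is a constant plus a binomial variable with at least $M/2$ trials and success probability $(k-1)/(l-1)\in(0,1)$. Its largest point probability tends to zero. Summing over $k$ completes the proof. ∎

### 3.3. The role of each axiom

We need four further SRSs.

- $R^\rhd$ always returns a fixed linear order on $X$.
- $R^H$ ranks individuals by their counts in the cut of size $N$, and ties everybody if there is no such cut.
- Lex-cel $R^L$ prefers the individual with the larger count in the best class where the counts differ.
- Dual lex-cel $R^{DL}$ prefers the individual with the smaller count in the worst class where the counts differ.

**Table 3.** SRSs and the axioms of Theorem 1 (1: satisfied, 0: violated)

| | NT | WCA | WM | IWS | IBS | MD |
|---|---|---|---|---|---|---|
| $R^\rhd$ | 0 | 1 | 1 | 1 | 1 | 1 |
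| $R^1$ | 1 | 0 | 1 | 1 | 1 | 1 |
| $R^H$ | 1 | 1 | 0 | 1 | 1 | 1 |
| $R^{DL}$ | 1 | 1 | 1 | 0 | 1 | 1 |
| $R^L$ | 1 | 1 | 1 | 1 | 0 | 1 |
| IIS | 1 | 1 | 1 | 1 | 1 | 0 |

**Proposition 3.** *For every $n\ge3$ the six axioms are logically independent, and no five of them force an SRS to refine a solution in (2).*

*Proof.* The entries 1 follow from the definitions. For MD, use the cell $(M+1,M)$ for $R^H$. For the other four SRSs, use the table $(1,1,0,1)$ with $\{x\}$ as the $x$-only member.

By Theorem 1, it remains to show that none of the six SRSs refines a solution in (2). Both $Q^t$ and $\bar Q^t$ rank $x$ strictly above $y$ whenever some cut $\Sigma$ has a table $T_j(t,t)$. For $2\le t\le N-1$, Step 1 provides one such table with $j\le M-2$ and one with $j\ge1$.

- For $R^\rhd$, let $y$ precede $x$ in the fixed order.
- For $R^1$, take $j\le M-2$ and a dichotomy with $\{x\}\notin\Sigma$.
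- $R^H$ ties the pair at the dichotomy, because $|\Sigma|=2t-1\ne N$.
- For $R^{DL}$, take $j\le M-2$ and put an $x$-only coalition outside $\Sigma$ alone at the bottom.
- For $R^L$, take $j\ge1$ and put a $y$-only member of $\Sigma$ alone at the top.
- IIS ties the pair at the dichotomy, because neither individual belongs to $\bigcap\Sigma$.

In each case $x$ is not strictly above $y$. ∎

## 4. Conclusion

Under NT, WCA, WM and MD, independence from both ends of the ranking forces an SRS to follow one fixed quantile. Among solutions satisfying NT, WCA, WM, IWS and IBS, the median is asymptotically the most discriminating on dichotomies. Its central refinement almost always separates a given pair under uniformly random grades on three or more levels.

Three questions remain open. We have not classified the admissible ways of breaking quantile ties. We have not described the solutions that violate MD on rankings with more than two classes. Finally, we do not know whether the bound $1/3+o(1)$ holds without WM.
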